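# On the Number of Single-Peaked Axes Needed to Induce Every Majority Relation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $k$-axes election the votes split into $k$ groups, each single-peaked on its own axis. One axis forces a transitive majority relation. We ask how many axes are needed to induce every tournament on $m$ candidates, and show that the answer is $(\log m)^{1/2+o(1)}$. Almost all tournaments need more than $\sqrt{\log m}$ axes. Conversely, $(1+o(1))\sqrt{2\log m\log\log m}$ fixed axes induce all tournaments with polynomially many votes, and they reproduce the exact pairwise margins of every election. The other standard way of splitting an election, into $k$ single-peaked sets of candidates, needs $k=\Theta(m/\log m)$. We also show that tournaments induced on two axes have dichromatic number at most $4$, which is tight, and that recognizing them is NP-complete. Using a hardness theorem for graph coloring from a recent preprint, we extend the NP-completeness to every fixed larger number of axes.

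**Keywords:** nearly single-peaked, McGarvey's theorem, tournament, dichromatic number, NP-complete

## 1 Introduction

Two classical theorems describe the extremes of majority voting. Black [1] showed that the majority relation is transitive when all votes are single-peaked on a common axis. McGarvey [12] showed that unrestricted votes can induce any tournament. Between these extremes lie the *$k$-axes* elections, in which the votes split into $k$ single-peaked groups, and the *$k$-candidates partition* ($k$-CP) elections, in which the candidates do [7].

Yang [19] studied control by adding and deleting votes in both domains. For the Condorcet rule, control is fixed-parameter tractable in the number of given axes. For Copeland and Maximin it is NP-hard with two axes. The reductions for Copeland$^1$ and Maximin use the second axis to plant many disjoint majority cycles. This suggests a structural question: *how many axes does it take until every majority relation can be planted?*

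We determine this number up to a factor $O(\sqrt{\log\log m})$. We also compare the two domains and examine the case of a constant number of axes.

### 1.1 Related Work

Every tournament on $m$ candidates is induced by $O(m/\log m)$ votes [8], and this is optimal [18]. Giving each vote its own axis shows that $O(m/\log m)$ axes suffice. We know of no better earlier bound, and of no earlier study of the question.

Debord [5] extended McGarvey's theorem to exact margins. The extension remains true for elections that are single-peaked on a circle [14], two-crossing [4], or two-dimensional Euclidean [9]. Multidimensional single-peakedness becomes vacuous in about $\log\log m$ dimensions [6, Theorem 3.21]. There each voter uses all axes at once, whereas here each voter uses one.

Spanjaard and Weng [17] characterized the margins obtainable on one axis; see also Smeulders [16]. Their characterization is our starting point.

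Whether a given *election* is a $k$-axes election can be decided in polynomial time for $k=2$ [19] and is NP-complete for $k\ge3$ [7]. Brandt and Frank [2] proved that recognizing the digraphs induced by $k$ *votes* is NP-complete for every fixed $k\geq 3$. In our recognition problem the input is a tournament and the number of votes is unbounded.

### 1.2 Our Contributions

- We construct $(1+o(1))\sqrt{2\log m\log\log m}$ axes on which the margins of every $m$-candidate election can be reproduced (Theorem 1). Almost all tournaments need more than $\sqrt{\log m}$ axes, even if the axes may depend on the tournament (Theorem 2).
- As domains, $k$-axes and $k$-CP elections are incomparable [7]. Nevertheless, every $k$-CP election has the same margins as an election on $O(\sqrt{\log k\log\log k})$ axes (Theorem 3). We also characterize the tournaments of $k$-CP elections (Theorem 4) and find the largest dichromatic number possible on two axes (Theorem 5).
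- Recognizing the tournaments induced on two axes is NP-complete (Theorem 6). The same holds for every fixed $k\ge3$ (Theorem 7). Theorem 7, and no other result, relies on the preprint [13].

| | $k$-axes | $k$-CP |
|---|---|---|
| least $k$ giving all tournaments on $m$ candidates | $(\log m)^{1/2+o(1)}$ | $\Theta(m/\log m)$ |
| largest dichromatic number, $k=2$ | $4$ | $2$ |
| largest dichromatic number, $k\ge3$ | unbounded | $k$ |

*Table 1. Majority tournaments in the two domains.*

## 2 Preliminaries

We write $[i]=\{1,\dots,i\}$, and $\log$ has base $2$.

**Election.** An election consists of a set $\mathcal C$ of $m\ge2$ candidates and a possibly empty multiset of votes, which are linear orders of $\mathcal C$. Its *margin* $M(a,b)$ is the number of votes preferring $a$ to $b$ minus the number preferring $b$ to $a$. A matrix $W$ is *admissible* if it is integral and skew-symmetric and its off-diagonal entries have the same parity. Every margin matrix is admissible. Let $\|W\|=\max_{a,b}|W(a,b)|$.

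**Tournaments.** An election *induces* a tournament $T$ on $\mathcal C$ if $M(a,b)>0$ for every arc $a\to b$. The *dichromatic number* $\chi(T)$ is the least number of transitive sets that partition the vertices.

**Nearly single-peaked elections.** An *axis* is a linear order $\lhd$ of $\mathcal C$. A vote is *single-peaked* on $\lhd$ if, whenever $a\lhd b\lhd c$, it does not rank $b$ below both $a$ and $c$. Reversing the axis does not change this condition.

An election is *on the axes* $\lhd_1,\dots,\lhd_k$ if each vote is single-peaked on at least one of them. It is then a *$k$-axes election*. It is a *$k$-CP election* if $\mathcal C$ can be partitioned into at most $k$ sets such that its restriction to each set is single-peaked. We write $\operatorname{ax}(T)$ and $\operatorname{cp}(T)$ for the least $k$ such that $T$ is induced by a $k$-axes election and by a $k$-CP election, respectively. A list of axes is *universal* if every admissible matrix is the margin matrix of an election on these axes.

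**Monotone functions.** For an axis $\lhd$, let $\sigma(a,b)=1$ if $a\lhd b$ and $\sigma(a,b)=-1$ if $b\lhd a$. The function $\sigma_j$ belongs to $\lhd_j$. A *pair function* is a symmetric integer function on pairs of distinct candidates. A pair function $F$ is *monotone* on $\lhd$ if
$$F(a,b)\le F(a,b')\qquad\text{for all distinct } a,b,b' \text{ with } b\lhd b'.$$
It is *strictly monotone* if all these inequalities are strict. Products such as $\sigma W$ are taken entrywise.

**Lemma 1** (cf. [16, 17]). *An admissible matrix $W$ is the margin matrix of an election on the axis $\lhd$ if and only if $\sigma W$ is monotone on $\lhd$. In that case $\|W\|$ votes suffice, and they can be found in time polynomial in $m$ and $\|W\|$.*

A proof is given in the Appendix. By the lemma, the margin matrices of elections on $\lhd_1,\dots,\lhd_k$ are exactly the sums
$$M=\sigma_1F_1+\dots+\sigma_kF_k,\tag{1}$$
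where each $F_j$ is monotone on $\lhd_j$ and takes values of a single parity.

**Observation 1.** *A monotone $F$ can be extended to the diagonal so that every row $F(a,\cdot)$ is nondecreasing along the whole axis.*

Indeed, let $F(a,a)=F(a,a')$ for a neighbor $a'$ of $a$ on the axis.

## 3 Few Axes Suffice

Our plan is to build an election in which every pair is tied although one of the functions in (1) is strictly monotone. After scaling, that function can absorb any prescribed margins.

The candidates will be sign matrices, ordered lexicographically by rows. To keep the functions monotone, early rows must carry much larger weights than late rows. These weights also enter the margin between two candidates that agree on the early rows. We arrange that they enter only through inner products of rows. If all candidates have the same inner products, a few additional axes can cancel them.

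**Lemma 2.** *Let $\mathcal C$ be a set of $m\ge2$ matrices in $\{-1,1\}^{d\times n}$, and let $a^s$ denote row $s$ of $a$. Suppose that they have a common Gram matrix, that is, $\langle a^s,a^t\rangle=g_{st}$ for all $a\in\mathcal C$ and $s,t\in[d]$. Then there are $2n+d+1$ axes $\lhd_j$ and pair functions $F_j$, each monotone on its axis and one of them strictly monotone, such that*
$$\sum_j\sigma_jF_j=0\qquad\text{and}\qquad |F_j|\le 8m\,(2080\,nd\,4^n)^d .$$

*Proof.* Let $q=2^n$, $L=40ndq$ and $R=4Lq$. Fix a bijection $\iota:\{-1,1\}^n\to[q]$.

**Axes.** The axes are indexed by $j\in\{0,1,\dots,d\}$ and by $(i,+),(i,-)$ for $i\in[n]$. Let $e_{jt}=-1$ if $j=t$, and $e_{jt}=1$ otherwise. Each axis compares two candidates at the first row $t$ where they differ, and puts first the one whose row has the smaller key. The key of a row $p$ in position $t$ is
$$e_{jt}\,\iota(p)\quad\text{on axis } j,\qquad\qquad p_i\,(R\pm\iota(p))\quad\text{on axis }(i,\pm).$$
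Distinct rows have distinct keys, since $R>q$.

Suppose that $a,b$ first differ at row $t$. Put $p=a^t$, $p'=b^t$ and $\delta=\operatorname{sgn}(\iota(p')-\iota(p))$. Checking the cases $p_i\ne p_i'$ and $p_i=p_i'$ gives
$$\sigma_j(a,b)=\delta e_{jt},\qquad \sigma_{i,\pm}(a,b)=\frac{p_i'-p_i}{2}\pm\delta\,\frac{p_i+p_i'}{2}.\tag{2}$$

**Functions for one row.** Fix $s\in[d]$ and define positive integers
$$\lambda_0=2n+3,\qquad \lambda_j=n+1+g_{sj}\ \ (j\in[d]\setminus\{s\}),\qquad \lambda_s=1+\sum_{j\in[d]\setminus\{s\}}\lambda_j .$$
Their sum is $\Lambda=2n+2+2\lambda_s$. Hence, for $t\in[d]\setminus\{s\}$,
$$\sum_{j=0}^d\lambda_je_{js}e_{jt}=\Lambda-2\lambda_s-2\lambda_t=-2g_{st}.\tag{3}$$

For $u,v\in\{-1,1\}^n$, let
$$\Delta(u,v)=\operatorname{sgn}(\iota(v)-\iota(u))\,\bigl(\iota(u)+\iota(v)\bigr)\,\bigl(\Lambda+2\,|\{i:u_i=v_i\}|\bigr).$$
Since $\lambda_s\le1+(d-1)(2n+1)$, we have $\Lambda+2n\le8nd$. Thus $|\Delta|\le16ndq<L/2$.

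Let $\omega_i(u,v)=1$ if $u_i=v_i$, and $\omega_i(u,v)=L$ otherwise. Let $c_{i,+}(u,v)=v_i\Delta(u,v)$ if $i$ is the first coordinate where $u$ and $v$ differ. All other values $c_{i,\pm}(u,v)$ are $0$. Define
$$\begin{aligned}
G^s_j(u,v)&=e_{js}\lambda_j\bigl(\iota(u)+\iota(v)\bigr)\qquad(0\le j\le d),\\
G^s_{i,\pm}(u,v)&=R(u_i+v_i)\pm\omega_i(u,v)\bigl(u_i\iota(u)+v_i\iota(v)\bigr)-c_{i,\pm}(u,v).
\end{aligned}$$
These functions are symmetric: in a nonzero $c_{i,+}$, exchanging $u$ and $v$ changes the sign of both factors. The last two terms of $G^s_{i,\pm}$ together have absolute value at most $3Lq$. Every function $G^s$ has absolute value at most $3R$.

In the claims below, $\sum_j$ ranges over all $2n+d+1$ axes.

**Claim 1.** *For every axis $j$ and every $u$, the value $G^s_j(u,v)$ strictly increases with the key of $v$ in position $s$.*

This is immediate for $0\le j\le d$. On axis $(i,\pm)$, let $v$ have a smaller key than $v'$. There are three cases.

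- If $v_i\ne v_i'$, then $v_i=-1$ and $v_i'=1$. The value rises by at least $2R-6Lq>0$.
- If $v_i=v_i'=u_i$, then the second term rises by at least $1$ and both $c$-terms vanish.
- If $v_i=v_i'\ne u_i$, then the second term rises by at least $L$ and the $c$-term changes by less than $L$.

**Claim 2.** *If $a,b$ first differ at row $t\ge s$, then $\sum_j\sigma_j(a,b)\,G^s_j(a^s,b^s)=0$.*

Put $u=a^s$ and $v=b^s$, and use the notation of (2).

First let $t=s$, and leave out the $c$-terms. The axes $0,\dots,d$ contribute $\delta\Lambda(\iota(u)+\iota(v))$. The two axes $(i,\pm)$ together contribute $2\delta(\iota(u)+\iota(v))$ if $u_i=v_i$, and $0$ otherwise. The total is $\Delta(u,v)$. The only $c$-term lies on an axis with $\sigma_{i,+}(a,b)=v_i$, so it contributes $-\Delta(u,v)$.

Now let $t>s$. Then $u=v$ and $G^s_{i,\pm}(u,u)=2u_i(R\pm\iota(u))$. By (2), the axes $(i,\pm)$ contribute
$$2R\,\langle p'-p,u\rangle+2\delta\,\iota(u)\,\langle p+p',u\rangle=4\delta\,\iota(u)\,g_{st},$$
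because $\langle p,u\rangle=\langle p',u\rangle=g_{st}$. By (3), the axes $0,\dots,d$ contribute $-4\delta\,\iota(u)\,g_{st}$. This proves the claim.

**The functions $F_j$.** Let $K_s=8m(13R)^{d-s}$, and let $r(a)\in[m]$ be the position of $a$ on $\lhd_0$. If $a,b$ first differ at row $t$, define for every axis $j$
$$F_j(a,b)=\sum_{s=1}^{t}K_s\,G_j^s(a^s,b^s)+\begin{cases}r(a)+r(b)&\text{if } j\in\{0,t\},\\0&\text{otherwise.}\end{cases}$$
We have $\sigma_t(a,b)=-\sigma_0(a,b)$, so the rank terms cancel in $\sum_j\sigma_jF_j$. The other terms cancel by Claim 2.

To check monotonicity, let $a,b,b'$ be distinct with $b\lhd_jb'$, and let $b,b'$ first differ at row $h$.

Suppose that $a$ first differs from $b$ at a row $t<h$. Then it first differs from $b'$ at the same row, and $F_j(a,b)$ and $F_j(a,b')$ can differ only in their rank terms. These are present exactly when $j\in\{0,t\}$. In that case $e_{jh}=1$, so $r(b)<r(b')$. Thus $F_j(a,b)\le F_j(a,b')$, with strict inequality for $j=0$.

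Otherwise $a,b,b'$ agree on all rows before $h$, and the terms with $s<h$ coincide. By Claim 1, the term with $s=h$ rises by at least $K_h$. In each of the two values, the terms with $s>h$ have total absolute value at most $3R\sum_{s>h}K_s\le K_h/4$. Each rank term lies in $[0,K_h/4]$. Therefore $F_j(a,b')-F_j(a,b)\ge K_h/4>0$.

So every $F_j$ is monotone and $F_0$ is strictly monotone. Finally, $|F_j|\le 3RK_1+K_1/2\le 8m(13R)^d$, which is the stated bound. ∎

It remains to find many matrices with a common Gram matrix.

**Theorem 1.** *On $m$ candidates there is a universal list of at most $(1+o(1))\sqrt{2\log m\log\log m}$ axes. Every admissible $W$ is the margin matrix of an election on these axes with at most $\|W\|\,m^{5+o(1)}$ votes. The election can be computed in time polynomial in $m$ and $\|W\|$.*

*Proof.* For $n\ge4$ let $d=\lfloor 2n/\log n\rfloor\le n$, and let $x=\sqrt{6n\ln n}$. Consider a uniformly random matrix in $\{-1,1\}^{d\times n}$. By Hoeffding's inequality, the inner product of two given distinct rows exceeds $x$ in absolute value with probability at most $2n^{-3}$. So at least half of the $2^{nd}$ matrices have no such pair of rows. These matrices have at most
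$$(2x+1)^{d(d-1)/2}=2^{(1+o(1))n^2/\log n}$$
different Gram matrices. Since $nd=(2-o(1))n^2/\log n$, some Gram matrix is shared by at least $2^{(1-o(1))n^2/\log n}$ of them.

Choose the least $n\geq4$ for which some Gram matrix is shared by at least $m$ matrices, and take $m$ of them as the candidates. Then $n\to\infty$ with $m$, and minimality gives $n^2/\log n\le(1+o(1))\log m$. Hence $\log n\le(\frac12+o(1))\log\log m$, and
$$2n+d+1\le(1+o(1))\sqrt{2\log m\log\log m}.$$
Moreover $2^{nd}\le m^{2+o(1)}$. The candidates can therefore be found by enumeration in polynomial time, and the bound of Lemma 2 is at most $m^{5+o(1)}$.

Take the functions $F_j$ of Lemma 2. Given $W$, let
$$F_0'=2\|W\|F_0+\sigma_0W,\qquad F_j'=2\|W\|F_j\quad(j\ne0).$$
The function $F_0'$ is monotone because $F_0$ is integral and strictly monotone. Each $F_j'$ takes values of a single parity, and $\sum_j\sigma_jF_j'=W$. Lemma 1 supplies the votes. ∎

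A tournament is the case where all off-diagonal entries of $W$ are $\pm1$.

## 4 A Lower Bound

We assign to each candidate a rule that predicts some of its victories from positions on the axes alone. The idea resembles the use of intersecting families to determine the order dimension of complete graphs [11]. Here single-peakedness forces the rules to be linear, so there are few of them.

A *threshold rule* is a map $\tau(\varepsilon)=\operatorname{sgn}\langle w,\varepsilon\rangle$ on $\{-1,1\}^k$, where $w\in\mathbb R^k$ is orthogonal to no $\varepsilon$. These rules correspond to the regions formed by $N=2^{k-1}$ hyperplanes through the origin. By Schläfli's bound [15], their number is at most
$$2\sum_{i=0}^{k-1}\binom{N-1}{i}\le 2N^{k-1}=2^{(k-1)^2+1}=:\theta_k .$$

Given $k$ linear orders, write $\boldsymbol\sigma(a,b)=(\sigma_1(a,b),\dots,\sigma_k(a,b))$. Call a tournament *$k$-simple* if there are $k$ linear orders and a threshold rule $\tau$ such that $a\to b$ exactly when $\tau(\boldsymbol\sigma(a,b))=1$. Subtournaments of $k$-simple tournaments are $k$-simple. On a given set of $s$ vertices there are at most $\theta_k(s!)^k$ such tournaments.

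**Lemma 3.** *If $\operatorname{ax}(T)\le k$, then the vertices of $T$ can be partitioned into at most $\theta_k$ sets, each spanning a $k$-simple subtournament.*

*Proof.* Write the margins of an inducing election as in (1), and extend each $F_j$ by Observation 1. For $b\ne a$ we have
$$\sigma_j(a,b)F_j(a,b)\ge\sigma_j(a,b)F_j(a,a),$$
whichever side of $a$ the candidate $b$ lies on. Put $w(a)=(F_1(a,a)+\frac12,F_2(a,a),\dots,F_k(a,a))$. Summing over $j$ gives
$$M(a,b)\ge\langle w(a),\boldsymbol\sigma(a,b)\rangle-\tfrac12 .$$
Every $\langle w(a),\varepsilon\rangle$ lies in $\mathbb Z+\frac12$, so $w(a)$ defines a threshold rule $\tau_a$. If $\tau_a(\boldsymbol\sigma(a,b))=1$, then $M(a,b)\ge0$. As there are no ties, this means $a\to b$.

Group the candidates by their rules, and suppose that $\tau_a=\tau_b=\tau$. If $\tau(\boldsymbol\sigma(a,b))=1$, then $a\to b$. Otherwise $\tau(\boldsymbol\sigma(b,a))=1$, and $b\to a$. So each group is $k$-simple. ∎

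We finish with a counting argument in the manner of Stearns [18].

**Theorem 2.** *A uniformly random tournament $T$ on $m$ vertices satisfies $\operatorname{ax}(T)>\sqrt{\log m}$ with probability $1-o(1)$.*

*Proof.* Let $k=\lfloor\sqrt{\log m}\rfloor$ and $s=\lceil3\log m\rceil$. The probability that $T$ has a $k$-simple subtournament on $s$ vertices is at most
$$m^s\,\theta_k\,(s!)^k\,2^{-s(s-1)/2}=2^{-(3/2-o(1))\log^2m}.$$
If $\operatorname{ax}(T)\le k$, then Lemma 3 gives a $k$-simple subtournament on at least $m/\theta_k\ge2^{2k-2}$ vertices. For large $m$ this exceeds $s$. ∎

## 5 Axes versus Candidate Partitions

In this section we replace single candidates by blocks of candidates.

**Observation 2.** *Divide an axis into consecutive blocks, and let $\bar a$ denote the block of $a$. Let $G$ be a symmetric integer function on pairs of blocks, equal blocks included, whose rows strictly increase along the axis. Let $E$ be a pair function such that $E(a,b)\le E(a,b')$ whenever $b\lhd b'$ lie in the same block. If $B$ is a positive integer with $|E|\le B$, then $2B\,G(\bar a,\bar b)+E(a,b)$ is monotone.*

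Indeed, moving $b$ to a later block raises the first term by at least $2B$.

**Lemma 4.** *Let $C_1,\dots,C_k$, with $k\ge2$, be linearly ordered sets that partition $\mathcal C$. Let $W$ be an admissible matrix whose restriction to each $C_i$ is the margin matrix of an election single-peaked on the order of $C_i$. Let $\lhd_1,\dots,\lhd_\ell$ be universal on $[k]$. Obtain $\lhd_j^+$ from $\lhd_j$ by replacing every $i$ with $C_i$, and obtain $\lhd_j^-$ by replacing every $i$ with the reverse of $C_i$. Then $W$ is the margin matrix of an election on these $2\ell$ axes.*

*Proof.* For $i,i'\in[k]$, let $S_j(i,i')$ be twice the sum of their positions on $\lhd_j$. By universality, $-\sum_j\sigma_jS_j=\sum_j\sigma_jF_j$ for some monotone $F_j$. Extend $F_j$ by Observation 1 and put $G_j=F_j+S_j$. The rows of $G_j$ strictly increase, and $\sum_j\sigma_jG_j=0$ off the diagonal.

Let $r(a)$ be the position of $a$ within its part. Put $D(a,b)=2\|W\|(r(a)+r(b))$ if $a,b$ lie in different parts, and $D(a,b)=0$ otherwise. Define
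$$E_1^+=D+\sigma_1^+W,\qquad E_1^-=-D,\qquad E_j^\pm=0\quad(j>1).$$
These functions satisfy the condition of Observation 2. If $a$ lies in the part of $b$ and $b'$, this follows from Lemma 1. If it does not, $D$ rises by at least $2\|W\|$ along $\lhd_1^+$, and $-D$ does so along $\lhd_1^-$.

For a common large $B$, the functions $F_j^\pm(a,b)=2B\,G_j(\bar a,\bar b)+E_j^\pm(a,b)$ are thus monotone, and each has a single parity. Consider their sum (1). Within a part, $\sigma_j^-=-\sigma_j^+$, so the $G_j$-terms cancel and $W$ remains. Between parts, $\sigma_j^-=\sigma_j^+$. There the $G_j$-terms sum to zero and the $D$-terms cancel, so again $W$ remains. ∎

**Theorem 3.** *Every $k$-CP election has the same margin matrix as an election on $O(\sqrt{\log k\log\log k})$ axes, whatever the number of candidates. For large $k$, some $k$-CP elections need more than $\sqrt{\log k}$ axes.*

*Proof.* The first statement follows from Lemma 4 and Theorem 1. The second follows from Theorem 2, since every election with $k$ candidates is a $k$-CP election. ∎

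For tournaments, the $k$-CP domain has an exact description.

**Theorem 4.** *Every tournament $T$ satisfies $\operatorname{ax}(T)\le\operatorname{cp}(T)=\chi(T)$. If $C_1,\dots,C_k$ partition $T$ into transitive sets, each listed from source to sink, then $T$ is induced on the $k$ axes $(C_i,\dots,C_k,C_1,\dots,C_{i-1})$, $i\in[k]$.*

*Proof.* Each part of a $k$-CP election inducing $T$ is transitive [1]. Hence $\chi(T)\le\operatorname{cp}(T)$.

For the converse we use McGarvey's pairs of votes [12]. Start with the vote $\pi=(C_1,\dots,C_k)$. For each arc $a\to b$ between different parts, add a vote that respects the order of every part and ranks $a$ immediately above $b$. Also add its reverse with $a$ and $b$ exchanged. The pair raises $M(a,b)$ by $2$ and affects no other pair of candidates. The resulting election induces $T$. On each part, every vote is the given order or its reverse, so the election is $k$-CP.

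For the statement about axes, start again with $\pi$. For $i<k$, put $P=(C_1,\dots,C_i)$ and $Q=(C_{i+1},\dots,C_k)$. Let $W_i$ be $\pm2$, according to $T$, on the pairs between $C_i$ and $Q$, and $0$ elsewhere. One axis is universal on two candidates. So Lemma 4 realizes $W_i$ on $(P,Q)$ and the reverse of $(Q,P)$. Adding these elections to $\pi$ induces $T$. ∎

The largest dichromatic number of an $m$-vertex tournament is $\Theta(m/\log m)$ [8]. This gives the $k$-CP entry in the first row of Table 1.

Two axes yield more tournaments than two parts do. Let $H$ be the tournament on $[5]$ in which $u\to v$ for $u<v$, except for the three arcs $3\to1$, $5\to1$ and $4\to2$. It contains the cyclic triangles
$$\{1,2,5\},\qquad\{1,4,5\},\qquad\{2,3,4\}.\tag{4}$$
Let $H[T]$ be obtained by replacing each vertex of $H$ with a copy of $T$. The arcs between copies are directed as in $H$.

**Lemma 5.** *Let $T$ have at least two vertices. If $\chi(T)\le2$, then $\operatorname{ax}(H[T])\le2$. If $\chi(T)\ge3$, then $\chi(H[T])\ge5$.*

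*Proof.* A transitive set meets at most two of the copies $1,2,5$. Hence $2\chi(H[T])\ge3\chi(T)$, which gives the second statement.

For the first, partition $T$ into nonempty transitive sets $P,Q$, each listed from source to sink. By Theorem 4, $T$ is induced with margins $U_1+U_2$, where $U_1$ arises on $(P,Q)$ and $U_2$ on $(Q,P)$. After doubling all votes, both matrices are even.

Give the vertices of $H$ the coordinates
$$(x_1,\dots,x_5)=(7,8,-9,-10,-11),\qquad(y_1,\dots,y_5)=(7,-8,-9,10,-11).$$
Axis $\lhd_1$ orders the copies by increasing $x_u$. It lists copy $u$ as $(P,Q)$ if $x_u>0$, and as the reverse of $(P,Q)$ otherwise. Axis $\lhd_2$ is defined in the same way from $y_u$ and $(Q,P)$. Put
$$G_1(u,v)=2(x_u+x_v)+|x_u-x_v|,\qquad G_2(u,v)=2(y_u+y_v).$$
Let $E_j=\sigma_jU_j$ within each copy, and $E_j=0$ between copies. By Lemma 1 and Observation 2, the even functions $2B\,G_j+E_j$ are monotone for large $B$. They therefore define an election on the two axes.

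The margin from copy $u$ to another copy $v$ is $2B\,Z(u,v)$, where
$$Z(u,v)=\operatorname{sgn}(x_v-x_u)\,G_1(u,v)+\operatorname{sgn}(y_v-y_u)\,G_2(u,v).$$
Its signs agree with $H$:

| $uv$ | 12 | 13 | 14 | 15 | 23 | 24 | 25 | 34 | 35 | 45 |
|---|---|---|---|---|---|---|---|---|---|---|
| $Z(u,v)$ | 33 | −8 | 23 | −2 | 19 | −10 | 25 | 39 | 78 | 43 |

Within copy $u$, the margin is $U_1+U_2+8B(x_u\sigma_1+y_u\sigma_2)$. The last term is positive on every arc inside $P$ or inside $Q$. It vanishes between $P$ and $Q$, because $|x_u|=|y_u|$. So the election induces $H[T]$. ∎

**Theorem 5.** *If $\operatorname{ax}(T)\le2$, then $\chi(T)\le4$, and this bound is attained. Tournaments with $\operatorname{ax}(T)\le3$ have unbounded dichromatic number.*

*Proof.* For $k=2$, the only threshold rules are $\pm\varepsilon_1$ and $\pm\varepsilon_2$. So $2$-simple tournaments are transitive, and Lemma 3 gives $\chi(T)\le\theta_2=4$.

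Let $T_1$ be the cyclic triangle. Then $\operatorname{ax}(H[T_1])\le2$ by Lemma 5. Suppose that $H[T_1]$ is partitioned into three transitive sets. Each copy of $T_1$ misses at most one of them. In each triangle of (4), every set is missed by some copy. Hence the three copies of such a triangle miss one set each, and these sets are distinct. Any two of the copies $1,2,4,5$ lie in a common triangle of (4). They therefore miss four distinct sets, a contradiction.

The last statement follows from a standard example. On $\mathbb Z_3^h$, take the three lexicographic votes given by the digit orders $012$, $120$ and $201$. Each vote is single-peaked on itself. The induced tournament $T_h$ consists of three copies of $T_{h-1}$ arranged cyclically. As in Lemma 5, $\chi(T_h)\ge\frac32\chi(T_{h-1})$. ∎

## 6 Recognition of $k$-Axes Tournaments

For fixed $k$ we consider the following problem.

> **$k$-Axes Inducibility**
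> **Input:** A tournament $T$.
> **Question:** Is $T$ induced by a $k$-axes election?

For $k=1$, this asks whether $T$ is transitive. The problem is in NP for every $k$. Once the axes are guessed, the monotonicity of the $F_j$ and the conditions $\sum_j\sigma_j(a,b)F_j(a,b)\ge1$ for all arcs $a\to b$ form a linear program. Any rational solution can be scaled to even integers.

Although $2$-axes elections can be recognized in polynomial time [19], their tournaments cannot, unless P = NP.

**Theorem 6.** *$2$-Axes Inducibility is NP-complete.*

*Proof.* Deciding whether a tournament satisfies $\chi(T)\le2$ is NP-complete [3]. By Lemma 5 and Theorem 5, $\chi(T)\le2$ if and only if $\operatorname{ax}(H[T])\le2$. ∎

For larger $k$ we use the following result, which is stated in a recent preprint.

**Lemma 6** ([13]). *For every fixed $0<\eta<1/3$, it is NP-hard to distinguish $3$-colorable graphs from graphs in which every independent set contains less than an $\eta$-fraction of the vertices.*

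**Theorem 7.** *Given Lemma 6, $k$-Axes Inducibility is NP-complete for every fixed $k\ge3$. In fact, it is NP-hard to distinguish $\operatorname{ax}(T)\le3$ from $\operatorname{ax}(T)>k$.*

*Proof.* Let $N=\theta_ks$, and orient the complete bipartite graph $K_{N,N}$ uniformly at random. Consider the event that some $s$ vertices from each side span an orientation that extends to a $k$-simple tournament. Its probability is at most
$$2^{2N}\,\theta_k\,((2s)!)^k\,2^{-s^2},$$
which is below $1$ for large $s$. Fix such an $s$ and an orientation $\Gamma$ for which the event fails. Both depend only on $k$.

Given a graph $X$ on $[n]$, we build a tournament $T$ on $[n]\times[N]$. For every edge $\{i,i'\}$ of $X$, the arcs between $\{i\}\times[N]$ and $\{i'\}\times[N]$ form a copy of $\Gamma$. All other arcs follow the lexicographic order.

If $X$ is $3$-colorable, then each color class yields a transitive set. So $\operatorname{ax}(T)\le3$ by Theorem 4.

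Conversely, let $\operatorname{ax}(T)\le k$, and take the partition of Lemma 3. Color each $i\in[n]$ by a part that contains at least $s$ vertices of $\{i\}\times[N]$. By the choice of $\Gamma$, adjacent vertices receive different colors. Hence $X$ has an independent set of at least $n/\theta_k$ vertices. Now apply Lemma 6 with $\eta=1/\theta_k$. ∎

## 7 Conclusion

We have shown that $(\log m)^{1/2+o(1)}$ single-peaked groups of voters are necessary and sufficient to produce all majority relations on $m$ candidates, and likewise all margin matrices. With that many axes, rules that depend only on margins, such as Borda, Copeland and Maximin, face the same inputs as in unrestricted elections.

We have not closed the gap between $\sqrt{\log m}$ and $\sqrt{\log m\log\log m}$. Closing it from below would have a consequence outside social choice. Lemma 2 applies to the set of all Hadamard matrices of order $n$ and gives $3n+1$ universal axes on it. So any lower bound of the form $\omega(\sqrt{\log m})$ would imply that there are $2^{o(n^2)}$ such matrices, an estimate that Ferber, Jain and Zhao [10] singled out as a goal. It would also be interesting to know how few votes suffice when the number of axes is close to the minimum.

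## Appendix

*Proof of Lemma 1.* A pair function $F$ is monotone exactly when $F(a,b)\le F(a,c)\le F(b,c)$ for all $a\lhd b\lhd c$. For a single vote with margin matrix $M$, let $F=\sigma M$. The four rankings of such a triple that do not put $b$ last give the following values.

| ranking | $c\succ b\succ a$ | $b\succ c\succ a$ | $b\succ a\succ c$ | $a\succ b\succ c$ |
|---|---|---|---|---|
| $(F(a,b),F(a,c),F(b,c))$ | $(-1,-1,-1)$ | $(-1,-1,1)$ | $(-1,1,1)$ | $(1,1,1)$ |

These are exactly the nondecreasing sign triples. So each single-peaked vote gives a monotone function, and summing over the votes proves necessity.

The table also shows that a monotone function with values $\pm1$ defines a tournament in which every triple is transitive and its middle candidate is not last. Such a tournament is a single-peaked vote.

Now let $F=\sigma W$ be monotone and let $w=\|W\|$. Consider the $w$ thresholds $z=-w+1,-w+3,\dots,w-1$. By parity, $F$ never equals a threshold. Each function $\operatorname{sgn}(F-z)$ is monotone with values $\pm1$, and so defines a single-peaked vote. Exactly $(w+F(a,b))/2$ thresholds lie below $F(a,b)$. Hence these functions sum to $F$, and the $w$ votes have margin matrix $W$. ∎
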